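# Covariate balancing using neural discriminators in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights are often chosen by minimizing an integral probability metric (IPM) whose discriminators are neural networks. Their guarantees concern the exact solution of a min-max problem that is solved only heuristically. We determine which guarantees survive in polynomial time.

Let the covariates lie in a unit ball of any dimension, let the outcome regression be a norm-bounded network of fixed depth and any width, and assume only overlap for the propensity score. Without a time limit, the treatment effect can be estimated at rate $n^{-1/2}$ for every Lipschitz activation. Assuming that continuous LWE requires exponential time, we prove a dichotomy. If the activation is real analytic, weights computed by a linear program attain $n^{-1/2}$. If it is not, no polynomial-time estimator of any kind attains any polynomial rate once the norm bound is large enough. For ReLU, the best polynomial-time rate lies between $(\log n)^{-3/2}$ and $(\log n)^{-1}$. We also show unconditionally that, for arbitrary discriminators, efficient balancing is equivalent to efficient agnostic learning.

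## 1. Introduction

In an observational study, treated and control units usually differ in their covariates, and a causal comparison has to correct for this. Weighting methods reweight the controls until they resemble the treated. The weights are computed without the outcomes, so one set of weights can serve many analyses.

Kong et al. (2023) measure the resemblance by an IPM. Their nonparametric covariate balancing method (N-CBIPM) is consistent without a propensity model, even when the discriminator is a single sigmoid neuron. They ask how the choice of discriminators affects the convergence rate.

The known guarantees are for the exact minimizer of the IPM. The inner maximization over neural discriminators is not concave and is carried out by gradient ascent. Kong et al. report mode collapse, and Park et al. (2025) report local optima for ReLU discriminators. This difficulty is central to the question. With unlimited time, all norm-bounded networks with Lipschitz activations give the same rate $n^{-1/2}$ in every dimension (Proposition 3.1).

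In this paper, we show that in polynomial time the activation is decisive, and that the deciding property is real analyticity. Our contributions are as follows.

- We prove a conditional lower bound for every locally Lipschitz activation and every polynomial-time estimator, including those that fit outcome models. It is the squared error of approximating the activation by polynomials of degree $O(\log n)$. Even infinitely differentiable activations admit no polynomial rate unless they are analytic.
- We construct discriminators for which the N-CBIPM is a linear program of polynomial size. It attains the rate $n^{-1/2}$ in every dimension, for every analytic activation and every fixed depth.
- We prove that an arbitrary class can be balanced in polynomial time if and only if it can be agnostically learned in polynomial time.

## 2. Preliminaries

### 2.1 Notations and Models

We observe $n$ independent copies of $(X,T,Y)$. Here $X$ lies in the Euclidean unit ball $\mathbb B_d$, $T\in\{0,1\}$ and $Y=Y(T)$. We assume $T\perp (Y(0),Y(1))\mid X$, and that $\pi(x)=\mathbb P(T=1\mid X=x)$ lies in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$. Put $\kappa=1-2\eta$ and $m_t(x)=\mathbb E(Y(t)\mid X=x)$. The target is $\mathrm{ATT}=\mathbb E(Y(1)-Y(0)\mid T=1)$.

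For a class $\mathcal M$ of functions on $\mathbb B_d$, the risk of an estimator is
$$\operatorname{Risk}_{n,d}(\mathcal M)=\sup\big\{\mathbb E(\widehat{\mathrm{ATT}}-\mathrm{ATT})^2\big\}^{1/2}.$$
The supremum is over all such laws with $m_0\in\mathcal M$, $|m_1|\le1$ and $\operatorname{Var}(Y(t)\mid X)\le1$.

Let $n_t$, $\mathbb P_t$ and $\mathbb P_{t,n}$ be the size, covariate law and empirical covariate law of group $t$. Write $Pf=\int f\,dP$. *Weights* are real numbers $w_i$ on the controls, computed from $(X_i,T_i)_{i\le n}$ and independent randomness. They define
$$\widehat{\mathrm{ATT}}^w=\frac1{n_1}\sum_{T_i=1}Y_i-\sum_{T_i=0}w_iY_i,\qquad \mathbb P^w_{0,n}=\sum_{T_i=0}w_i\delta_{X_i}.$$
The balancing error is $\operatorname{err}^w(m)=\mathbb P_{1,n}m-\mathbb P_{0,n}^wm$, and the IPM is $d_{\mathcal M}(P,Q)=\sup_{m\in\mathcal M}|Pm-Qm|$. Put
$$\operatorname{Imb}_{n,d}(\mathcal M)=\sup\big\{\mathbb E\,d_{\mathcal M}(\mathbb P^w_{0,n},\mathbb P_{1,n})^2\big\}^{1/2},$$
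with the supremum over laws of $(X,T)$ that satisfy overlap. If a group is empty, the weights, the weighted estimate and the balancing errors are set to zero.

Fix an integer $B\ge\eta^{-2}$, and let $\mathcal W(B)$ be the set of weights in $[0,B/n_0]$ that sum to one. The N-CBIPM with discriminators $\mathcal M$ minimizes $d_{\mathcal M}(\mathbb P^w_{0,n},\mathbb P_{1,n})$ over $\mathcal W(B)$.

Fix a locally Lipschitz activation $\phi:\mathbb R\to\mathbb R$ and $L>0$. Let $\operatorname{aconv}$ denote finite linear combinations whose absolute coefficients sum to at most one. The networks of depth at most $D$ and arbitrary width are defined by
$$\mathcal M_1=\operatorname{aconv}\{\phi(\rho^\top x+\mu):\|\rho\|+|\mu|\le L\},$$
$$\mathcal M_{D+1}=\operatorname{aconv}\big(\mathcal M_D\cup\{\phi(af+\mu):f\in\mathcal M_D,\ |a|+|\mu|\le L\}\big).$$
Let $E_N(\phi;L)$ be the best uniform error of approximating $\phi$ on $[-L,L]$ by a polynomial of degree at most $N$.

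*Polynomial time* means randomized time polynomial in $n$ and $d$. Real numbers are handled to polynomially many bits, and exponentially small rounding errors are suppressed. A quantity is *polynomially small* if it is at most $ad^an^{-1/a}$ for some constant $a$ and all $n,d$. Constants $c,C>0$ may depend on $\eta,B,\phi,L,D$, but never on $n$ or $d$.

### 2.2 Review of related methods

**IPM balancing.** Kallus (2020) balances neural discriminators by adversarial training. Hirshberg and Wager (2021) prove efficiency of augmented minimax weights over Donsker classes. Park et al. (2025) prove a dimension-free root-$n$ bound for the empirical ReLU-IPM and derive rates for the ATT. These results do not bound the time needed to compute neural weights.

**Kernel methods.** Shalev-Shwartz et al. (2011) and Goel et al. (2017) learn shallow networks by polynomial approximation in a reproducing kernel Hilbert space (RKHS). For the sigmoid this gives a polynomial rate whose exponent deteriorates with $L$. Zhang et al. (2016) treat deep networks with certain entire activations, and obtain quasi-polynomial bounds for the sigmoid. Theorem 4.2(b) below applies this known approach.

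**Hardness from lattices.** Bruna et al. (2021) introduced continuous learning with errors (CLWE). It gives hardness of learning periodic neurons (Song et al., 2021), and of agnostically learning halfspaces and ReLUs (Tiegel, 2023; Diakonikolas et al., 2023). We build on their use of a hidden oscillation. To treat all activations, we identify the resulting correlation with the Fourier–Bros–Iagolnitzer (FBI) transform, a classical test for analyticity (Sjöstrand, 1982).

**Unbiased simulation.** Nacu and Peres (2005) show that analytic functions of a coin's bias can be simulated with a number of tosses that has exponential tails. Daniely and Granot (2019) use unbiased compressions of smooth networks to bound sample complexity. Our linear program combines these ideas with random hyperplane signs (Charikar, 2002).

**Boosting.** An agnostic learner can be boosted into a predictor or weight function that balances a class (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Casacuberta et al. (2025) show that one such predictor need not yield a learner unless it is also calibrated. Our converse calls the balancing algorithm repeatedly, combining calibration with a hybrid argument in the spirit of Kothari and Livni (2018).

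## 3. Bias and computation for the weighted estimator

### 3.1 Balancing error without a time limit

We first record the statistical benchmark, which follows from standard arguments. All proofs are in the appendix.

**Proposition 3.1.** *Let the functions in $\mathcal M$ be bounded by a constant.*

*(a) Any weights in $\mathcal W(B)$ satisfy $\operatorname{Risk}_{n,d}(\mathcal M)\le \operatorname{Imb}_{n,d}(\mathcal M)+Cn^{-1/2}$.*

*(b) Suppose that the Rademacher complexity of $\mathcal M$ on any $N$ points is at most $AN^{-1/2}$, where $A\ge1$. Then the N-CBIPM satisfies $\operatorname{Imb}_{n,d}(\mathcal M)\le CAn^{-1/2}$.*

By the contraction inequality applied layer by layer (Bartlett and Mendelson, 2002), part (b) holds for $\mathcal M_D$ with $A$ independent of $d$. So the exact N-CBIPM has risk $O(n^{-1/2})$ for every activation considered here.

### 3.2 Balancing error in polynomial time

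The next result concerns any sequence of classes, indexed by $d$, with values in $[-1,1]$.

**Theorem 3.2.** *The following are equivalent.*

*(a) There are polynomial-time weights with $|w_i|\le n$ for which $\sup_{m\in\mathcal M}|\mathbb E\operatorname{err}^w(m)|$ is polynomially small, uniformly over laws that satisfy overlap.*

*(b) There is a polynomial-time algorithm that, from $n$ copies of any pair $(X,Z)\in\mathbb B_d\times\{\pm1\}$, outputs an efficiently evaluable $h:\mathbb B_d\to[-1,1]$ with*
$$\mathbb E[Zh(X)]\ge\sup_{m\in\mathcal M}|\mathbb E[Zm(X)]|-\varepsilon_{n,d}.$$
*Here $\varepsilon_{n,d}$ is polynomially small, and the left side also averages over the training.*

Thus allowing negative weights, or asking only for small bias, does not remove the computational difficulty of the discriminator's task. The theorem gives no explicit criterion and no rate, and it does not cover estimators that use outcomes. For neural discriminators we now address all three points.

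## 4. Covariate balancing using neural discriminators

For a unit vector $u\in\mathbb R^k$, let $\mathcal L_u$ be the law of $(G,\Theta)$, where
$$G\sim N(0,I_k),\qquad \Theta=6\sqrt k\,u^\top G+e \pmod{2\pi},$$
and $e\sim N(0,1)$ is independent of $G$. Under $\mathcal L_0$, the angle $\Theta$ is instead uniform and independent of $G$.

**Assumption 1 (exponential hardness of CLWE).** There is $c_0>0$ such that the following holds for all large $k$. No randomized circuit of size $e^{c_0k}$, given independent samples, accepts with probability at least $2/3$ under every $\mathcal L_u$ and at most $1/3$ under $\mathcal L_0$.

In the notation of Bruna et al. (2021), this is $\mathrm{CLWE}_{\beta,\gamma}$ with $\beta=(2\pi)^{-1/2}$ and $\gamma=6\sqrt{k/(2\pi)}\ge2\sqrt k$. They give a polynomial-time quantum reduction to it from worst-case GapSVP in dimension $k$ with a polynomial approximation factor. Hence Assumption 1 holds if that lattice problem requires quantum circuits of exponential size.

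Our main result is the following.

**Theorem 4.1.** *Under Assumption 1, the following are equivalent for a locally Lipschitz $\phi$.*

*(i) $\phi$ is real analytic on $\mathbb R$.*

*(ii) For all $L$ and $D$, there are polynomial-time weights in $\mathcal W(B)$ with $\operatorname{Risk}_{n,d}(\mathcal M_D)\le Cn^{-1/2}$ for all $n,d$.*

*(iii) For every $L$, there is a polynomial-time estimator for which $\operatorname{Risk}_{n,d}(\mathcal M_1)$ is polynomially small.*

Only the implication from (iii) to (i) uses Assumption 1.

### 4.1 General activations

The lower bound has a quantitative form.

**Theorem 4.2.** *Let $\phi$ be locally Lipschitz and $0<L'<L$.*

*(a) Under Assumption 1, for every polynomial-time estimator there are $c,C>0$ such that, for all large $n$,*
$$\max_{d\le n}\operatorname{Risk}_{n,d}(\mathcal M_1)\ \ge\ c\,E_{\lceil C\log n\rceil}(\phi;L')^2-\frac1n .$$

*(b) The N-CBIPM with the maximum mean discrepancy (MMD) of the kernel $(1-x^\top x'/2)^{-1}$ is a convex quadratic program. For all $d$ it satisfies*
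$$\operatorname{Risk}_{n,d}(\mathcal M_1)\le 2E_{\lfloor(\log n)/8\rfloor}(\phi;L)+Cn^{-1/4}.$$

Part (a) covers regression adjustment, augmented weighting and every other efficient use of the outcomes. If $E_N$ decays as a power of $N$ on both intervals, the best polynomial-time risk lies between two negative powers of $\log n$.

### 4.2 Analytic activations

For analytic $\phi$, we balance small Boolean formulas in random halfspaces.

For $0\le l\le q$, the gate $G_{q,l}:\{\pm1\}^q\to\{\pm1\}$ equals $1$ exactly when at least $l$ arguments equal $1$. A *formula of size $k$* is a rooted ordered tree whose nodes are numbered $1,\dots,k$ in preorder. Each node has a sign and is of one of two types:

- An input is a leaf $v$ and outputs $\pm z_v$.
- A gate has $q\ge0$ children and outputs $\pm G_{q,l}$ of their outputs.

Let $\mathcal F_k$ be the set of functions of $z$ computed at the root of such formulas. There are at most $4^k$ trees and $2^k$ sign patterns. A node with $q$ children has at most $2^{q+1}$ choices of type and threshold. Hence $|\mathcal F_k|\le32^k$.

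Map $x$ to the unit vector $\tilde x=(x,1,\sqrt{1-\|x\|^2},0)/\sqrt2$. Given an integer $K$, put $R=(Knd)^2$. Draw independent $g^r_v\sim N(0,I_{d+3})$ for $v\le K$ and $r\le R$, and set $z^r_v(x)=\operatorname{sgn}\langle g_v^r,\tilde x\rangle$. Our discriminators are
$$\mathcal H=\Big\{x\mapsto\sum_{k=1}^K\frac1{k^2R}\sum_{r=1}^R h_{k,r}(z^r(x)):\ h_{k,r}\in\operatorname{conv}\mathcal F_k\Big\}.$$

**Theorem 4.3.** *Let $\phi$ be real analytic on $\mathbb R$, and fix $L$ and $D$. There is $C$ such that, for all $n\ge2$, all $d$ and all $K\ge C\log n$, the N-CBIPM with discriminators $\mathcal H$ satisfies*
$$\operatorname{Imb}_{n,d}(\mathcal M_D)\le Cn^{-1/2},\qquad \operatorname{Risk}_{n,d}(\mathcal M_D)\le Cn^{-1/2}.$$

The class $\mathcal H$ depends on the activation, depth and norm bound only through $K$.

### 4.3 Choice of the set of discriminators

Three single-neuron IPMs are of particular interest.

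- The sigmoid IPM used by Kong et al. (2023) takes sigmoid neurons with unrestricted parameters.
- The ReLU-IPM of Park et al. (2025) takes $(\theta^\top x+\mu)_+$ with $\|\theta\|=1$ and $|\mu|\le1$.
- The max-sliced Wasserstein distance takes the class $\mathcal M_{\rm Lip}$ of functions $g(\theta^\top x)$, where $\|\theta\|=1$ and $g$ is 1-Lipschitz and bounded by one.

**Corollary 4.4.** *Under Assumption 1, each polynomial-time procedure below has constants $c,C>0$ such that the stated lower bound holds for large $n$ and $d=\lceil C\log n\rceil$.*

*(a) For ReLU and any $L>0$, every estimator has $\operatorname{Risk}_{n,d}(\mathcal M_1)\ge c(\log n)^{-3/2}$.*

*(b) All weights in $\mathcal W(B)$ have $\operatorname{Imb}_{n,d}\ge c(\log n)^{-3/2}$, for both the ReLU-IPM and the sigmoid IPM.*

*(c) Every estimator has $\operatorname{Risk}_{n,d}(\mathcal M_{\rm Lip})\ge c/\log n$.*

*In (a) and (c), the MMD weights have risk $O(1/\log n)$ uniformly in $d$.*

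So MMD balancing has exactly the optimal polynomial-time rate over $\mathcal M_{\rm Lip}$. For the sigmoid, a fixed bound on the parameters changes the attainable imbalance from logarithmic to $n^{-1/2}$.

### 4.4 Computation algorithm

Take $K=\lceil C\log n\rceil$, draw the vectors $g_v^r$, and solve
$$\min_{w\in\mathcal W(B),\,t}\ \sum_{k\le K}\sum_{r\le R}\frac{t_{k,r}}{k^2R}$$
subject to
$$t_{k,r}\ge\sum_{T_i=0}w_iF(z^r(X_i))-\frac1{n_1}\sum_{T_i=1}F(z^r(X_i))\qquad\text{for all }k,\ r\text{ and }F\in\mathcal F_k.$$
Since $\mathcal F_k=-\mathcal F_k$, this is exactly the N-CBIPM with discriminators $\mathcal H$. It is a linear program with rational coefficients and $O(n+32^KR)$ constraints, so it can be solved in polynomial time.

## 5. Estimation of the ATE

Theorems 4.1–4.3 also hold for $\mathrm{ATE}=\mathbb E(Y(1)-Y(0))$ when both $m_0$ and $m_1$ lie in the network class. For the upper bounds, balance each group against the pooled sample. In the proof of Proposition 3.1, use weights proportional to $1/\pi$ and $1/(1-\pi)$. For the lower bounds, the law constructed in Lemma A.3 has $m_1=0$ and $\mathrm{ATE}=\mathrm{ATT}/2+O(e^{-0.8k})$, so the same test applies.

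## 6. Discussions

Among norm-bounded neural models, the activation does not affect the statistical rate, but it decides whether any polynomial rate can be attained efficiently.

The results have limits. The lower bounds rest on a hardness assumption and concern worst-case propensity scores. The exponent in the size of our linear program depends on $\phi$, $L$ and $D$ and is large, so we do not propose it for practical use. For ReLU, we have not determined the exact power of $\log n$ between $1$ and $3/2$.

## Appendix A. Proofs for theoretical results

### Proof for Proposition 3.1

Condition on the treatments, with both groups nonempty. The estimation error is the sum of three terms:

- the balancing error $\operatorname{err}^w(m_0)$;
- a centered noise term with variance at most $1/n_1+B/n_0$;
- the sampling error $(\mathbb P_{1,n}-\mathbb P_1)(m_1-m_0)$.

Moreover, $\mathbb E[\mathbb 1(n_t\ge1)/n_t]\le2/(\eta n)$, and some group is empty with probability at most $2(1-\eta)^n$. This proves (a).

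The ratio $r=d\mathbb P_1/d\mathbb P_0$ is proportional to $\pi/(1-\pi)$. Hence $r\le\eta^{-2}$, and the normalized weights $w_i\propto r(X_i)$ belong to $\mathcal W(B)$. Their IPM is at most
$$C|\mathbb P_{0,n}r-1|+\sup_m|(\mathbb P_{0,n}-\mathbb P_0)(rm)|+\sup_m|(\mathbb P_{1,n}-\mathbb P_1)m|.$$
By symmetrization and contraction, a term involving group $t$ has mean at most $CAn_t^{-1/2}$. By bounded differences, its variance is at most $C/n_t$. The minimizer does at least as well as these weights, which proves (b). ∎

### Proof for Theorem 3.2

Let $P$ be the law of $X$. Inner products and norms are those of $L_2(P)$.

**(b) implies (a).** Put $\gamma^*=\pi/(1-\pi)$. Take $N\asymp\sqrt n$ batches of size $N$ from the first half of the sample, and start from $\gamma_1=0$. Label batch $t$ by signs $Z$ with mean $\eta\{T-(1-T)\gamma_t(X)\}$, so that
$$\mathbb E(Z\mid X)=\eta(1-\pi)(\gamma^*-\gamma_t).$$
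Let $h_t$ be the learner's output, and let $\gamma_{t+1}$ be $\gamma_t+N^{-1/2}h_t$ clipped to $[0,1/\eta]$.

Expanding $P\{(1-\pi)(\gamma^*-\gamma_{t+1})^2\}$ and summing over $t$ gives
$$\frac1N\sum_t\langle(1-\pi)(\gamma^*-\gamma_t),h_t\rangle\le CN^{-1/2}.$$
By (b), the average $\bar\gamma$ of the $\gamma_t$ makes $\mathbb E\sup_m|\langle\pi-(1-\pi)\bar\gamma,m\rangle|$ polynomially small. Let $\hat p$ be the treated fraction of the first half, clipped to $[\eta,1]$. Give each control among the remaining $n'$ units the weight $\bar\gamma(X_i)/(n'\hat p)$, and give the other controls weight zero. Since $\mathbb E|\hat p-P\pi|\le Cn^{-1/2}$, these weights satisfy (a).

**(a) implies (b).** Put $g(x)=\mathbb E(Z\mid X=x)$. For $f:\mathbb B_d\to[-1,1]$, generate an *$f$-unit* as follows. Draw $X\sim P$ and a sign $Z$ with mean $f(X)$. Declare the unit a control with probability $1/3$, treated with probability $(1+\kappa Z)/3$, and blank otherwise.

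The learner can generate $g$-units, and $f$-units for any $f$ that it can evaluate. The nonblank units satisfy overlap. Their control law is $P$ and their treated law is $P_f=(1+\kappa f)P/(1+\kappa Pf)$.

Run the weighting algorithm on the nonblank units among $N$ independent $f$-units, and set
$$W_f(x)=\frac13\sum_i\mathbb E(w_i\mid i\text{ is a control at }x).$$
At least $N/4$ units are nonblank, except with exponentially small probability. So (a) gives $|\langle W_f,m\rangle-P_fm|\le\varepsilon$ for all $f$ and $m\in\mathcal M$, where $\varepsilon$ is polynomially small in $N$.

Replacing $f$-units by $g$-units one at a time gives
$$(W_g-W_f)(x)=\int H(x,x')(g-f)(x')\,dP(x'),$$
where
$$H(x,x')=\frac\kappa9\sum_{i\ne j}\big\{\mathbb E(w_i\mid j\text{ treated at }x')-\mathbb E(w_i\mid j\text{ blank})\big\}.$$
In these expectations unit $i$ is a control at $x$. The remaining units are $g$-units before position $j$ and $f$-units after it. Define
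$$V_f(x')=\langle W_g-W_f,H(\cdot,x')\rangle+\langle g-f,1\rangle+\langle g-f,\operatorname{sgn}f\rangle\operatorname{sgn}f(x').$$
Then
$$\langle V_f,g-f\rangle=\|W_g-W_f\|^2+\langle g-f,1\rangle^2+\langle g-f,\operatorname{sgn}f\rangle^2=:\Delta(f)^2.$$

Replace every expectation in $V_f$ by an independent simulation, and store the simulated units and random bits. This uses $N^{O(1)}$ observations. It gives an unbiased random function $\hat V_f$, bounded by $CN^5$. Its value at $x'$ can be computed in polynomial time from $x'$ and $f(x')$.

Start from $f_1=0$, and let $f_{t+1}$ be $f_t+N^{-12}\hat V_{f_t}$ clipped to $[-1,1]$. Then
$$\mathbb E\|g-f_{t+1}\|^2\le\mathbb E\|g-f_t\|^2-2N^{-12}\,\mathbb E\Delta(f_t)^2+CN^{-14}.$$
Hence a uniformly chosen iterate $f$ among the first $N^{14}$ has $\mathbb E\Delta(f)^2\le CN^{-2}$.

For every $m\in\mathcal M$ we have $|P_gm-P_fm|\le2\varepsilon+\Delta(f)$, and also $|Pg-Pf|\le\Delta(f)$. Together these give $|\langle g-f,m\rangle|\le C(\varepsilon+\Delta(f))$. Therefore
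$$\langle g,\operatorname{sgn}f\rangle\ge P|f|-\Delta(f)\ge|\langle g,m\rangle|-C(\varepsilon+\Delta(f)).$$
Output $h=\operatorname{sgn}f$, with $N$ a small fixed power of $n$. ∎

### Proof for Theorem 4.2

We use Bernstein's theorem (DeVore and Lorentz, 1993, Chapter 7). A function that is holomorphic and bounded by $A$ on a fixed complex neighborhood of a compact interval has degree-$N$ approximation error at most $CAe^{-cN}$ on that interval. Conversely, exponential decay of this error implies analyticity on the interval.

A procedure with $t$ steps, including its stored tables, can be implemented by a circuit of size $t^{C_0}$ for an absolute constant $C_0$. Fix an integer $j\ge2$ with $C_0/(j-1)\le c_0/2$. Put
$$b=12j-6,\qquad \beta=e^{-j^2/2},\qquad s=(L-L')/2,\qquad I=[-L'/s,L'/s].$$
Constants below may also depend on $j$ and $L'$.

Extend $\phi|_{[-L,L]}$ to a compactly supported Lipschitz function $\bar\phi$. Set $\psi(t)=\bar\phi(st)/S$, where $S=\max(1,\sup|\bar\phi|)$. Since $\psi,\psi'\in L_2$, the Fourier transform $\hat\psi$ is integrable.

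For independent $\zeta,\zeta'\sim N(0,1/(4k))$, define the real FBI transform
$$A_k(\mu)=\mathbb E\big[\psi(\mu+\zeta+\zeta')\cos\big(bk(\zeta+\zeta')\big)\big],\qquad\delta_k=\max_{\mu\in I}|A_k(\mu)|.$$
We show that the $\delta_k$ control polynomial approximation, and that an efficient estimator forces them to be small.

**Lemma A.1.** *We have $\delta_k\le C/k$. Moreover, for every integer $K\ge1$,*
$$E_{\lceil CK\rceil}(\phi;L')\le C\Big(e^{-K}+\sum_{k>K}k^{-1/2}\delta_k\Big).$$

*Proof.* The density of $\zeta+\zeta'$ is $p_k(t)=\sqrt{k/\pi}\,e^{-kt^2}$. The derivative of $\{\psi(\mu+t)-\psi(\mu)\}p_k(t)$ has $L_1$ norm at most $2\operatorname{Lip}(\psi)$. Integration by parts gives
$$|A_k(\mu)|\le2\operatorname{Lip}(\psi)/(bk)+e^{-b^2k/4},$$
which is the first claim.

Next,
$$\hat A_k(\xi)=\tfrac12\hat\psi(\xi)\,(1+e^{-b|\xi|})\,e^{-(|\xi|-bk)^2/(4k)}.$$
For $\xi\ne0$, the function $h(y)=y^{-1/2}e^{-(|\xi|-by)^2/(4y)}\mathbb 1(y>0)$ is a Schwartz function. Recall that
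$$\int_0^\infty y^{-1/2}e^{-\alpha y-\alpha'/y}\,dy=\sqrt{\pi/\alpha}\;e^{-2\sqrt{\alpha\alpha'}}\qquad(\operatorname{Re}\alpha>0,\ \alpha'>0).$$
Poisson summation therefore gives
$$\sum_{k\ge1}h(k)=\sum_{l\in\mathbb Z}\frac{2\sqrt\pi}{\sqrt{b^2+8\pi il}}\exp\Big\{\frac{|\xi|}2\Big(b-\sqrt{b^2+8\pi il}\Big)\Big\}.$$
For $l\ne0$ we have $\operatorname{Re}\sqrt{b^2+8\pi il}\ge b+c\sqrt{|l|}$. So the sum is $2\sqrt\pi/b+O(e^{-c|\xi|})$ for $|\xi|\ge1$. For $|\xi|\le1$, the left side is bounded directly. By dominated convergence,
$$\psi=\psi_0+\frac b{\sqrt\pi}\sum_{k\ge1}k^{-1/2}A_k,\qquad|\hat\psi_0(\xi)|\le Ce^{-c|\xi|}.$$

Thus $\psi_0$ is holomorphic and bounded in a strip around the real axis. Each function
$$A_k(z)=\int\psi(y)\,p_k(y-z)\cos(bk(y-z))\,dy$$
is entire and bounded by $e^{(b+1)k}$ for $|\operatorname{Im}z|\le1$. Hence $\psi_0$ plus the terms with $k\le K$ is bounded by $Ce^{(b+1)K}$ in a fixed strip. By Bernstein's theorem, it is within $Ce^{-K}$ on $I$ of a polynomial of degree $\lceil CK\rceil$. Bounding the remaining terms by $\delta_k$ proves the second claim. ∎

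Let $Q$ be $N(0,I_k/(4k))$ conditioned on $\mathbb B_k$. Its total variation distance from the unconditioned law is $\mathbb P(\chi_k^2>4k)\le e^{-0.8k}$. Put
$$J=[bk-6k,\ bk+6k]=[12k(j-1),\ 12kj].$$
CLWE has a single frequency. The next lemma produces every frequency in $J$ with the same hidden direction.

**Lemma A.2.** *Let $p(t)=\operatorname{Re}\sum_l a_le^{i\xi_lt}$ be a finite sum with $\xi_l\in J$ and $\sum_l|a_l|\le1$. From an expected number of at most $2e^{k/(j-1)}$ CLWE samples, and without knowing $u$, one can generate $X\sim Q$ and a sign $Z$ such that*
$$\mathbb E(Z\mid X)=\beta p(u^\top X)\ \text{ under }\mathcal L_u,\qquad\mathbb E(Z\mid X)=0\ \text{ under }\mathcal L_0.$$

*Proof.* Choose $l$ with probability $|a_l|$. With the remaining probability, output $X\sim Q$ and an independent fair sign.

Given $l$, let $\alpha=12kj/\xi_l\in[1,j/(j-1)]$. Draw $(G,\Theta)$, set $X=\alpha G/(2\sqrt k)$, and accept with probability
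$$\mathbb 1(\|X\|\le1)\,e^{-(\alpha^2-1)\|G\|^2/2}.$$
Repeat until acceptance. The accepted $X$ has law $Q$, and the acceptance probability is
$$\alpha^{-k}\,\mathbb P(\chi^2_k\le4k)\ge\tfrac34e^{-k/(j-1)}.$$
Output a sign $Z$ with mean $\cos(j\Theta+\arg a_l)$.

Under $\mathcal L_u$ we have $j\Theta=\xi_lu^\top X+je \pmod{2\pi}$, and the noise $e$ is independent of $X$ and of acceptance. So the mean of $Z$ given $X$ and $l$ is $\beta\cos(\xi_lu^\top X+\arg a_l)$. Under $\mathcal L_0$ it is zero. Since $X$ is independent of $l$, averaging over $l$ proves the claim. ∎

**Lemma A.3.** *Under Assumption 1, for every polynomial-time estimator there is $C_1$ such that, for all large $k$ and all $n\le e^{k/C_1}$,*
$$\delta_k\le C_1\big(\operatorname{Risk}_{n,k}(\mathcal M_1)+e^{-k/C_1}\big).$$

*Proof.* Let $C_1\ge2$ be chosen below and put $\epsilon=e^{-k/C_1}$. Suppose that the inequality fails for a large $k$ and some $n\le1/\epsilon$. We construct a circuit that contradicts Assumption 1.

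*Step 1: a network correlated with an oscillation.* By the cosine addition formula, there are $\mu\in I$ and $\vartheta\in\{0,-\pi/2\}$ such that the functions
$$\chi(t)=\cos(bkt+\vartheta),\qquad M(t)=\mathbb E[\psi(\mu+t+\zeta')\chi(\zeta')]$$
satisfy
$$|\mathbb E[M(\zeta)\chi(\zeta)]|\ge\delta_k/2. \tag{A.1}$$

For $|\zeta'|\le1$, the function $x\mapsto\psi(\mu+\zeta'+u^\top x)$ on $\mathbb B_k$ is $1/S$ times a neuron. The norm of its weight plus the absolute value of its bias is at most $2s+L'=L$. Also $\mathbb P(|\zeta'|>1)\le2e^{-2k}$. A Riemann sum therefore gives $m^*\in\mathcal M_1$ with $|m^*|\le1$ and
$$\sup_{x\in\mathbb B_k}|m^*(x)-\beta M(u^\top x)|\le3e^{-2k}. \tag{A.2}$$

*Step 2: this network can be simulated.* Fourier inversion gives
$$M(t)=\operatorname{Re}\int a(\xi)e^{i\xi t}\,d\xi,\qquad a(\xi)=\frac{e^{i(\xi\mu-\vartheta)}}{2\pi}\,\hat\psi(\xi)\,e^{-(\xi-bk)^2/(8k)}.$$
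Since $\hat\psi$ is integrable, $\int_J|a|\le1$ for large $k$, and $\int_{J^c}|a|\le Ce^{-4.5k}$. On $J$ we have $\mathbb Ee^{i\xi\zeta}\le e^{-18k}$, so
$$|\mathbb EM(\zeta)|\le Ce^{-4.5k}. \tag{A.3}$$

Partition $J$ into $\lceil12k/\epsilon^2\rceil$ equal intervals. Let $\xi_l$ be their midpoints and $a_l$ the integrals of $a$ over them. The resulting $p$ satisfies the conditions of Lemma A.2. Together with (A.2), for large $k$,
$$\sup_{x\in\mathbb B_k}|m^*(x)-\beta p(u^\top x)|\le2\epsilon^2. \tag{A.4}$$
Neither $p$ nor $\chi$ depends on $u$.

*Step 3: an observational study.* Generate $n$ independent units, each with a fair treatment coin.

- For a control, draw $(X,Z)$ from Lemma A.2 with $p$, and set $Y=Z$.
- For a treated unit, draw pairs from Lemma A.2 with $\chi$, accepting each with probability $(1+\kappa Z)/2\ge\eta$. Keep the first accepted $X$ and set $Y=0$.

Under $\mathcal L_0$, this is a sample from a law in the model with $m_0=m_1=0$, so $\mathrm{ATT}=0$. Under $\mathcal L_u$, we have $\mathbb P_0=Q$ and
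$$\frac{d\mathbb P_1}{dQ}(x)=\frac{1+\kappa\beta\chi(u^\top x)}{1+\kappa\beta\int\chi(u^\top x')\,dQ(x')}\in\Big[\frac\eta{1-\eta},\frac{1-\eta}\eta\Big],$$
so overlap holds.

Compare this with the law that has the same $(X,T)$, has $Y(1)=0$, and has $Y(0)$ a sign with mean $m^*(X)$. That law belongs to the model. By (A.4), the two samples of size $n$ are within $n\epsilon^2\le\epsilon$ in total variation.

The ATT of the comparison law is $-\mathbb P_1m^*$. Replace $Q$ by the unconditioned Gaussian law and apply (A.1)–(A.3). This gives
$$|\mathrm{ATT}|\ge\kappa\beta^2\delta_k/4-Ce^{-0.8k}\ge\kappa\beta^2\delta_k/5,$$
where the last step uses $\delta_k>\epsilon\ge e^{-k/2}$.

*Step 4: the test.* Accept if $|\widehat{\mathrm{ATT}}|>\kappa\beta^2\delta_k/10$. When $C_1\ge20/(\kappa\beta^2)$, this threshold exceeds twice the risk. By Chebyshev's inequality, each error probability is at most $1/4+\epsilon$.

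The expected number of CLWE samples is at most $2ne^{k/(j-1)}/\eta$. Stopping at 100 times this bound adds at most $1/100$ to the error probabilities, which remain below $1/3$ for large $k$.

Store $\vartheta$, the threshold and the table $(a_l,\xi_l)$ in the circuit, to $k^{O(1)}$ bits each. The number of steps is at most
$$k^{O(1)}\exp\Big\{\frac k{j-1}+\frac{C'k}{C_1}\Big\},$$
where $C'$ depends only on the estimator's running-time exponent. By the choice of $j$, the circuit has size less than $e^{c_0k}$ once $C_1$ is large enough. This contradicts Assumption 1. ∎

**Part (a).** Put $\varepsilon=\max_{d\le n}\operatorname{Risk}_{n,d}(\mathcal M_1)+1/n$ and $K=\lceil C_1\log n\rceil$. Lemma A.3 gives $\delta_k\le C_1\varepsilon$ for $K<k\le n$. Lemma A.1 gives $\delta_k\le C/k$ for all $k$, which is at most $C\varepsilon$ when $k>n$. Hence
$$E_{\lceil CK\rceil}(\phi;L')\le\frac Cn+C\sum_{k\ge1}k^{-1/2}\min(\varepsilon,1/k)\le C\sqrt\varepsilon.$$
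Squaring proves (a).

**Part (b).** Let $p$ be a best approximation of degree $N$ to $\phi$ on $[-L,L]$. The polynomial $t\mapsto p(\mu+\|\rho\|t)$ is bounded by $C$ on $[-1,1]$. By its Chebyshev expansion, the absolute values of its monomial coefficients sum to at most $C3^N$.

The kernel equals $\sum_q2^{-q}(x^\top x')^q$, so $p(\rho^\top x+\mu)$ has RKHS norm at most $C3^N2^{N/2}\le C5^N$. Therefore
$$d_{\mathcal M_1}\le2E_N(\phi;L)+C5^N\,\mathrm{MMD}.$$
The unit ball of this RKHS satisfies the condition of Proposition 3.1(b) with an absolute constant. Take $N=\lfloor(\log n)/8\rfloor$, so that $5^N\le n^{1/4}$, and apply Proposition 3.1(a). ∎

### Proof for Theorem 4.3

The first lemma is a signed version of the theorem of Nacu and Peres (2005). We give a direct proof.

**Lemma A.4.** *Let $\Phi$ be real analytic near $[-1,1]$. There are $\theta<1$ and coefficients with $\sum_l|c_{q,l}|\le C\theta^q$ such that, for independent signs $Z_i$ with any common mean $s\in[-1,1]$,*
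$$\Phi(s)=\sum_{q\ge0}\sum_{l=0}^qc_{q,l}\,\mathbb EG_{q,l}(Z_1,\dots,Z_q).$$

*Proof.* Choose $r\in(0,1]$ such that $\Phi$ is holomorphic near the rectangle $[-1-r,1+r]\times[-r,r]$. On its boundary, let $\omega(z)$ be the complex conjugate of the outward unit normal. For $s\in[-1,1]$ we have $\operatorname{Re}\{\omega(z)(z-s)\}\ge r$ and $|z-s|^2\le10$.

The affine function $\ell_z(s)=1-r\omega(z)(z-s)/10$ therefore satisfies $|\ell_z(s)|^2\le1-r^2/10$, and
$$\frac1{z-s}=\frac{r\omega(z)}{10}\sum_{q\ge0}\ell_z(s)^q=\frac{r\omega(z)}{10}\sum_{q\ge0}\mathbb E\prod_{i=1}^q\ell_z(Z_i).$$
Insert this into Cauchy's formula and take real parts. We obtain $\Phi(s)=\sum_q\mathbb EF_q(Z_1,\dots,Z_q)$, where $F_q$ is symmetric and $|F_q|\le C(1-r^2/10)^{q/2}$.

If $F_q$ takes the value $v_l$ when exactly $l$ arguments equal one, then
$$F_q=\frac{v_0+v_q}2\,G_{q,0}+\sum_{l=1}^q\frac{v_l-v_{l-1}}2\,G_{q,l}.$$
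The absolute coefficients sum to at most $(q+1)\max|F_q|$, which proves the lemma. ∎

A *labeled formula* $\alpha$ is a formula $F$ of size $k(\alpha)$ together with a unit vector $u_v\in\mathbb R^{d+3}$ at each node. Its mean function is
$$f_\alpha(x)=\mathbb E\,F\big((\operatorname{sgn}\langle g_v,u_v\rangle\operatorname{sgn}\langle g_v,\tilde x\rangle)_v\big), \tag{A.5}$$
where the $g_v$ are independent standard Gaussian vectors.

For $\lambda>1$, let $\|f\|_\lambda$ be the infimum of $\sum_\alpha|c_\alpha|\lambda^{k(\alpha)}$ over countable representations $f=\sum_\alpha c_\alpha f_\alpha$ on $\mathbb B_d$. This quantity is subadditive, absolutely homogeneous and nondecreasing in $\lambda$. Also $\|1\|_\lambda\le\lambda$.

**Lemma A.5.** *If $\phi$ is real analytic on $\mathbb R$, there are $\lambda>1$ and $A$, independent of $d$, such that $\|m\|_\lambda<A$ for all $m\in\mathcal M_D$.*

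*Proof.* We first prove a composition rule. If $\|f\|_\lambda<A$ and $\Phi$ is analytic on $\mathbb R$, then $\|\Phi\circ f\|_{\lambda'}<A'$, where $\lambda'>1$ and $A'$ depend only on $\lambda$, $A$ and $\Phi$.

Take a representation of $f/A$ with cost at most one. Absorb the signs of its coefficients into the roots, and split any unused mass equally between the constants $\pm1$. This writes $f/A=\mathbb Ef_\alpha$ for a random $\alpha$ with $\mathbb E\lambda^{k(\alpha)}\le1+\lambda$.

Attach $q$ independent copies of $\alpha$ to a root gate $G_{q,l}$. The copies use different Gaussian vectors, so their outputs are independent signs with mean $f(x)/A$. Apply Lemma A.4 to $s\mapsto\Phi(As)$. For $\epsilon\in(0,1)$, Jensen's inequality gives
$$\|\Phi\circ f\|_{\lambda^\epsilon}\le C\lambda^\epsilon\sum_q\theta^q\big(\mathbb E\lambda^{\epsilon k(\alpha)}\big)^q\le C\lambda\sum_q\{\theta(1+\lambda)^\epsilon\}^q.$$
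This is finite for small $\epsilon$, which proves the rule.

For a first-layer neuron, put
$$u=\big(\rho,\ \mu,\ 0,\ \sqrt{L^2-\|\rho\|^2-\mu^2}\big)/L.$$
By Grothendieck's identity, a single input node labeled $u$ has mean function $f(x)=(2/\pi)\arcsin\langle u,\tilde x\rangle$. Moreover,
$$\phi(\rho^\top x+\mu)=\phi\big(\sqrt2L\sin(\pi f(x)/2)\big).$$
The rule and subadditivity prove the lemma for $D=1$. Each further layer follows by applying the rule to $af+\mu$ with $\Phi=\phi$. ∎

We now prove the theorem. Fix $m\in\mathcal M_D$, and write $m=\sum c_\alpha f_\alpha$ with $\sum|c_\alpha|\lambda^{k(\alpha)}\le A$. For $k(\alpha)\le K$, let $\hat f_\alpha$ be (A.5) with the expectation replaced by the average over the $R$ stored draws. Put
$$\hat m=\sum_{k(\alpha)\le K}c_\alpha\hat f_\alpha,\qquad\Delta=\sup_{k(\alpha)\le K}\ \sup_x|\hat f_\alpha(x)-f_\alpha(x)|.$$

The factors $\operatorname{sgn}\langle g_v^r,u_v\rangle$ do not depend on $x$, so they can be absorbed into the signs of the input nodes. The total coefficient mass at size $k$ is at most $A\lambda^{-k}\le Ck^{-2}$. Hence $\hat m\in C\mathcal H$. Also $|m-\hat m|\le A(\lambda^{-K}+\Delta)$. For all probability measures $P,P'$ on $\mathbb B_d$, it follows that
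$$d_{\mathcal M_D}(P,P')\le C\,d_{\mathcal H}(P,P')+2A(\lambda^{-K}+\Delta). \tag{A.6}$$

By Sauer's lemma, homogeneous halfspaces give at most $(R+1)^{d+3}$ sign patterns on $R$ vectors in $\mathbb R^{d+3}$. As $\alpha$ and $x$ vary, the integrands in (A.5) therefore give at most $2\cdot32^K(R+1)^{2K(d+3)}$ patterns on the $R$ draws. Symmetrization, the finite-class maximal inequality and bounded differences yield
$$\mathbb E\Delta^2\le\frac{CKd\log(R+1)}R\le\frac Cn.$$

For any values of the $g_v^r$, the functions in $\mathcal H$ are bounded by $2$. The Rademacher complexity of $\mathcal H$ on $N$ points is at most
$$\sum_{k\ge1}k^{-2}\sqrt{\frac{2k\log32}N}\le\frac C{\sqrt N}.$$
Proposition 3.1(b), applied conditionally on the $g_v^r$, gives $\operatorname{Imb}_{n,d}(\mathcal H)\le Cn^{-1/2}$. Finally, $\lambda^{-K}\le n^{-1/2}$ when $K\ge C\log n$. Now (A.6) and Proposition 3.1(a) give both claims. ∎

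### Proof for Theorem 4.1

Theorem 4.3 and Section 4.4 show that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii), and fix $0<L'<L$. Apply Lemma A.3 with $n=\lfloor e^{k/C_1}\rfloor$. The risk is at most $ak^an^{-1/a}$, so $\delta_k\le Ce^{-ck}$. By Lemma A.1 and monotonicity in $N$, the error $E_N(\phi;L')$ decays exponentially. By Bernstein's theorem, $\phi$ is analytic on $[-L',L']$. Since $L'$ is arbitrary, (i) follows. ∎

### Proof for Corollary 4.4

**(a)** Let $f(t)=tp_k(t)$. Then $f(0)=0$, $f'(0)=\sqrt{k/\pi}$ and $\int|f'''|=O(k)$. Three integrations by parts give
$$\int_0^\infty f(t)\cos(bkt)\,dt=-\frac{\sqrt{k/\pi}}{b^2k^2}+O(k^{-2}).$$
For ReLU, $A_k(0)$ equals $s/S$ times this integral, up to an exponentially small error. Hence $\delta_k\ge ck^{-3/2}$. Apply Lemma A.3 with $k=\lceil C_1\log n\rceil$.

**(b)** Take ReLU with $L=1$. By (a) and Proposition 3.1(a), $\operatorname{Imb}_{n,d}(\mathcal M_1)\ge c(\log n)^{-3/2}$. It remains to bound $d_{\mathcal M_1}$ by each of the two IPMs.

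On the ball, each neuron generating $\mathcal M_1$ is a constant plus a multiple in $[0,1]$ of a ReLU-IPM discriminator. For the sigmoid IPM, note that $t_+=\int_0^1\mathbb 1(t>y)\,dy$ for $|t|\le1$, and that each indicator is a pointwise limit of sigmoids.

**(c)** Repeat Steps 3 and 4 of Lemma A.3 with $\chi(t)=\cos(bkt)$, $p=\chi/(bk)$ and $m^*(x)=\beta p(u^\top x)\in\mathcal M_{\rm Lip}$. Since $\mathbb E\chi(\zeta)^2\ge1/2$ and $\mathbb E\chi(\zeta)$ is exponentially small, the argument holds with $1/(bk)$ in place of $\delta_k$. Take $k=\lceil C_1\log n\rceil$.

For the upper bounds, Jackson's theorem gives degree-$N$ approximation error at most $C/N$, uniformly over 1-Lipschitz functions on a fixed interval. The proof of Theorem 4.2(b) then applies to both classes. ∎
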